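\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\algrenewcommand\alglinenumber[1]{\footnotesize Step #1:}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A universal mirror descent method for the global minimisation of abstract convex functions}
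\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when abstract convex functions can be minimised globally with few subgradient evaluations, and we give one method that does so. The domain is an arbitrary set, and the subgradients range over a ball in an arbitrary linear space of bounded functions. The method is abstract mirror descent with the average of the cuts replaced by their maximum. We prove that it is universal: with a suitable mirror function, it needs finitely many, or polynomially many, evaluations whenever any deterministic or randomised algorithm does. The cost of nonconvexity is measured by a geometric quantity, the midpoint number $\kappa$. When $\kappa$ is bounded, the complexity is $O(\kappa/\eps^2)$ in Hilbertian geometry and, by a second method, $O(\kappa d\ln(1/\eps))$ when the space of abstract linear functions has dimension $d$. Both orders are optimal. In contrast, the convergence assumption of the original abstract mirror descent method can hold throughout a class only if $\kappa=1$, that is, only under hidden convexity.

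\medskip
\noindent\textbf{Keywords:} abstract convexity, mirror descent, global optimisation, oracle complexity, cutting planes

\noindent\textbf{MSC Classification:} 90C26, 90C60, 49J52, 52A01
\end{abstract}

\section{Introduction}

Abstract convexity studies the functions that are upper envelopes of a prescribed family of elementary functions. Starting from the work of Kutateladze and Rubinov~\cite{KR}, it has carried conjugacy, duality and subdifferentials far beyond the convex case~\cite{PR,Rubinov,Singer}. Its algorithmic side is less developed, and consists largely of generalised cutting plane schemes such as the cutting angle method~\cite{ARG}.

Consider the problem
\begin{equation}\label{problem}
\text{minimise } f(x) \text{ subject to } x\in X,
\end{equation}
where $X$ is a set and $f$ is abstract convex with respect to a linear space $L$ of functions on $X$. D\'iaz Mill\'an and Ugon~\cite{DU} sought an algorithm for~\eqref{problem} that applies to every such space. They proposed an abstract mirror descent method, and proved its global convergence when there is a mirror function satisfying a certain inequality. This leaves two questions. For which spaces $L$ is efficient global minimisation possible at all? And is there one method that succeeds in all these cases?

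We answer both questions for the class of all functions generated by a given ball of $L$, measuring the cost by the number of subgradient evaluations. The answer involves the \emph{midpoint number} $\kappa(\eta)$. When $X$ is embedded in the dual of $L$, this is the largest number of points of $X$ whose pairwise midpoints have a convex hull at distance more than $\eta$ from $X$. Every algorithm, even a randomised one, needs $\frac23\kappa(\eps)$ evaluations to reach the accuracy $\eps$. The inequality assumed in~\cite{DU} can hold throughout the class only if $\kappa\equiv1$, which means that the embedded set has a convex closure. It fails for the test problem of that paper, on which the iterates diverge in the long run.

Our first algorithm, the \emph{abstract bundle mirror descent} method, uses the maximum of the cuts where mirror descent uses their average. If the mirror function has modulus of convexity $w$ at distance $\eps/8$, it finds and certifies a global $\eps$-minimiser within
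\[
1+\frac6w\,\kappa\Bigl(\frac{\eps w}{16}\Bigr)
\]
evaluations (Theorem~\ref{thm:bundle}). Conversely, a mirror function can be constructed as soon as some algorithm solves the class. This gives our main result (Theorem~\ref{thm:universal}): \emph{if any algorithm has finite, respectively polynomial, complexity, then so does abstract bundle mirror descent}. This happens exactly when $\kappa$ and, for some mirror function, $1/w$ are finite, respectively polynomial. Our second algorithm, the \emph{maximum entropy method}, replaces $1/w$ with a multiple of $d\ln(4/\eps)$ when $\dim L=d$ (Theorem~\ref{thm:entropy}). For bounded $\kappa$, the two classical bounds of Nemirovsky and Yudin~\cite{NY}, $1/\eps^2$ and $d\ln(1/\eps)$, are therefore just multiplied by $\kappa$. This factor is necessary (Theorem~\ref{thm:sharp}).

On a convex set, our first algorithm is a regularised cutting plane method as in~\cite{TVSL}, and we borrow the grouping of iterations by their gap from~\cite{LNN}. Related methods are used in mixed-integer programming~\cite{KBG}. What we add is the analysis on an arbitrary set, and its converse. Srebro, Sridharan and Tewari~\cite{SST} proved that mirror descent is universal for online convex learning, and Bullins et al.~\cite{BGMM} bounded the complexity of convex minimisation in general geometries. Both papers concern convex feasible sets. For nonconvex sets in finite dimension, the centrepoint method of Basu and Oertel~\cite{BO} gives bounds in terms of the Helly number, which grows with the dimension even for convex sets and is often infinite. Our characterisation is close in spirit to that of Hanneke, Livni and Moran~\cite{HLM}, who describe proper online learning of Boolean classes by the Littlestone dimension and a Helly number. The midpoint number is a variation on the midpoint lemma of Lubin, Vielma and Zadik~\cite{LVZ}, which concerns mixed-integer representability.

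Section~\ref{sec:preliminaries} fixes the setting, and Section~\ref{sec:midpoint} introduces the midpoint number. The first algorithm, its universality and its optimality are the subject of Section~\ref{sec:mirror}. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:entropy} presents the second algorithm.

\section{Preliminaries}\label{sec:preliminaries}

Let $X$ be a nonempty set and $L$ a linear space of real functions on $X$, the abstract linear functions.

\begin{definition}[Abstract subdifferential and Bregman divergence~\cite{DU,Rubinov}]
For $f,\phi:X\to\R$ and $x,y\in X$, we write
\begin{align*}
\partial_L f(x)&=\{u\in L: f(z)\ge f(x)+u(z)-u(x)\text{ for all }z\in X\},\\
D^\lambda_\phi(x,y)&=\phi(x)-\phi(y)-\lambda(x)+\lambda(y),\qquad \lambda\in\partial_L\phi(y).
\end{align*}
\end{definition}

As in the convex case, a complexity bound requires a bound on the subgradients. We confine them to a ball $U$ of $L$. The following assumption is in force throughout.

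\begin{assumption}\label{ass:ball}
The set $U\subset L$ is nonempty, convex, symmetric and closed in $\R^X$ for pointwise convergence. Moreover, $|u(x)|\le1$ for all $u\in U$ and $x\in X$.
\end{assumption}

After scaling, this covers any norm ball in a finite-dimensional space of bounded functions, the unit ball of a Hilbert space with a bounded reproducing kernel, and the $1$-Lipschitz functions vanishing at a given point of a bounded metric space.

\begin{definition}[Abstract convex functions]
The class $\F$ consists of the functions $f:X\to\R$ that are pointwise suprema of functions $u+c$, with $u\in U$ and $c\in\R$.
\end{definition}

We use the standard linearisation of this class. Identify $x\in X$ with the function $u\mapsto u(x)$ on $U$. Points that become equal have the same values, and the same subgradients in $U$, for every $f\in\F$. Let $E$ be the linear span of these functions. Each $u\in U$ acts linearly on $E$, and we set
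\[
\|z\|=\sup_{u\in U}u(z),\qquad B=\{z\in E:\|z\|\le1\},\qquad C=\co X\subset B.
\]
Midpoints, convex hulls and distances are always taken in $E$.

\begin{proposition}\label{prop:lift}
The set $U$ is the unit ball of $E^*$, and $\F$ consists of the restrictions to $X$ of the $1$-Lipschitz convex functions on $E$. In particular, $U\cap\partial_Lf(x)\ne\emptyset$ for all $f\in\F$ and $x\in X$.
\end{proposition}

\begin{proof}
By Tychonoff's theorem $U$ is weak$^*$ compact. It is convex and symmetric, and its polar is $B$, so the bipolar theorem gives the first claim. A supremum of $1$-Lipschitz affine functions that is finite at one point is convex and $1$-Lipschitz on $E$. Conversely, by the Hahn--Banach theorem, a $1$-Lipschitz convex function is supported at every point by a $1$-Lipschitz affine function.
\end{proof}

Every nonempty subset of the unit ball of a normed space arises in this way, with $U$ the dual unit ball.

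An \emph{instance} is a function $f\in\F$ together with a selection $u_x\in U\cap\partial_Lf(x)$, $x\in X$. A \emph{query} at $x\in X$ returns $f(x)$ and $u_x$ or, equivalently, the \emph{cut} $a=f(x)+u_x-u_x(x)$. The cut is a $1$-Lipschitz affine function on $E$, with $a\le f$ on $X$ and $a(x)=f(x)$. An algorithm knows $X$ and $U$, and chooses each query from the previous replies and, if it is randomised, from a random seed. An \emph{$\eps$-minimiser} is a point $x\in X$ with $f(x)\le\inf_Xf+\eps$.

\begin{definition}[Complexity]
$N(\eps)$ is the least $n$ such that some deterministic algorithm has, on every instance, an $\eps$-minimiser among its first $n$ queries. $R(\eps)$ is the least $n$ such that some randomised algorithm achieves this, on every instance, with probability at least $2/3$. The value is $\infty$ if there is no such $n$.
\end{definition}

Both functions are nonincreasing, and $1\le R\le N$.

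\section{The Midpoint Number}\label{sec:midpoint}

In this section we introduce our measure of nonconvexity.

\begin{definition}[Midpoint number]
For $n\ge2$ and $z_1,\dots,z_n\in X$, let
\[
Q(z_1,\dots,z_n)=\co\Bigl\{\frac{z_i+z_j}2: i\ne j\Bigr\}.
\]
For $\eta>0$, the \emph{midpoint number} $\kappa(\eta)$ is the supremum of the $n$ for which there are such points with $\dist(Q(z_1,\dots,z_n),X)>\eta$. We set $\kappa(\eta)=1$ if there are none, and $\bar\kappa=\sup_{\eta>0}\kappa(\eta)$.
\end{definition}

The function $\kappa$ is nonincreasing. A closed set that contains its midpoints is convex, so $\bar\kappa=1$ if and only if the closure of $X$ in $E$ is convex. Both of our algorithms are analysed through the next lemma.

\begin{lemma}\label{lem:midpoint}
Let $G:E\to\R$ be convex and $\Lambda$-Lipschitz, let $\eta>0$, and let $z_1,\dots,z_n\in X$ satisfy
\[
G\Bigl(\frac{z_i+z_j}2\Bigr)\le\inf_XG-2\eta\qquad\text{for all }i\ne j.
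\]
Then $n\le\kappa(\eta/\Lambda)$.
\end{lemma}

\begin{proof}
Let $n\ge2$. By convexity, $G\le\inf_XG-2\eta$ on $Q(z_1,\dots,z_n)$. This set is therefore at distance at least $2\eta/\Lambda$ from $X$.
\end{proof}

The midpoint number is also an obstruction for every algorithm.

\begin{proposition}\label{prop:lower}
For every $\eps>0$, we have $\kappa(\eps)\le\frac32R(\eps)$.
\end{proposition}

\begin{proof}
Suppose that $R(\eps)<\infty$, and let $Q=Q(z_1,\dots,z_n)$ satisfy $\dist(Q,X)>\eps$. Put
\[
g=\dist(\cdot,Q),\qquad g_i=\dist\bigl(\cdot,\co(Q\cup\{z_i\})\bigr)\le g.
\]
These functions are convex and $1$-Lipschitz, and $\inf_Xg_i=0$. For each $x\in X$, fix a $1$-Lipschitz affine function $a_x\le g$ on $E$ with $a_x(x)=g(x)$. Since $a_x\le0$ on $Q$, we have $a_x(z_i)+a_x(z_j)\le0$ for $i\ne j$. Hence $a_x(z_i)>0$ for at most one index $i$, and we say that $x$ \emph{detects} this index.

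If $x$ does not detect $i$, then $a_x\le0$ on $\co(Q\cup\{z_i\})$, so $a_x\le g_i$. In this case $g_i(x)=g(x)>\eps$, and $a_x$ is a cut of $g_i$ at $x$. Let the $i$-th instance be $g_i$, with a selection that returns $a_x$ at all such points.

Take an algorithm attaining $R(\eps)$, fix its seed, and answer its first $R(\eps)$ queries with the cuts $a_x$. At most $R(\eps)$ indices are detected. On the instance of any other index the run is the same, and it contains no $\eps$-minimiser. Averaging the number of successes over the seed gives $\frac23n\le R(\eps)$.
\end{proof}

\subsection{Implications for abstract mirror descent}

The method of~\cite{DU} starts from $\lambda_0\in\partial_L\phi(x_0)$, takes $u_k\in\partial_Lf(x_k)$, and sets
\begin{equation}\label{eq:md}
x_{k+1}\in\Argmin_{x\in X}\bigl\{c_ku_k(x)+D_\phi^{\lambda_k}(x,x_k)\bigr\},\qquad\lambda_{k+1}=\lambda_k-c_ku_k.
\end{equation}
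Then $\lambda_{k+1}\in\partial_L\phi(x_{k+1})$. In terms of the cuts $a_j$ and of $s_k=c_0+\dots+c_k$, the point $x_{k+1}$ minimises
\begin{equation}\label{eq:average}
\frac1{s_k}\sum_{j\le k}c_ja_j+\frac1{s_k}D_\phi^{\lambda_0}(\cdot,x_0).
\end{equation}
The convergence proof in~\cite{DU} uses its assumptions in the following form: for some constants $M$ and $\alpha$, the positive steps satisfy $\sum c_k=\infty$ and $\sum c_k^\alpha<\infty$, and
\begin{equation}\label{eq:old}
c_k\bigl(u_k(x_k)-u_k(x_{k+1})\bigr)\le D_\phi^{\lambda_k}(x_{k+1},x_k)+Mc_k^\alpha .
\end{equation}

\begin{proposition}\label{prop:rigid}
Let $F:E\to\R$ be convex and $1$-Lipschitz. Suppose that, for some $\phi$, the iteration~\eqref{eq:md} with subgradients $u_k\in\partial F(x_k)$ is well defined and satisfies the above assumptions. Then $\inf_XF=\inf_CF$. If this is the case for every such $F$, then $\bar\kappa=1$.
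\end{proposition}

\begin{proof}
Expanding the divergences gives, for $x\in X$,
\[
c_k\bigl(u_k(x_{k+1})-u_k(x)\bigr)=D_\phi^{\lambda_k}(x,x_k)-D_\phi^{\lambda_{k+1}}(x,x_{k+1})-D_\phi^{\lambda_k}(x_{k+1},x_k).
\]
As in~\cite{DU}, we add~\eqref{eq:old} and sum over $k$:
\[
\sum_{k\le l}c_k\bigl(u_k(x_k)-u_k(x)\bigr)\le D_\phi^{\lambda_0}(x,x_0)+M\sum_{k\ge0}c_k^\alpha.
\]
Write $z\in C$ as a convex combination of points $x\in X$, and combine these inequalities accordingly. The left-hand side is then at least $s_l(\inf_XF-F(z))$, and the right-hand side does not depend on $l$. Thus $\inf_XF\le F(z)$. For the last claim, take $F=\|\cdot-z\|$.
\end{proof}

\begin{example}\label{ex:diverge}
The test problem of~\cite{DU} has $X=\R$, $L=\{ax^3+bx\}$, $\phi(x)=\frac34x^4$ and $f=\max(p_1,p_2)$, where $p_1(x)=x^3-12x$ and $p_2(x)=-x^3+6x$. (The domain is unbounded, and Assumption~\ref{ass:ball} plays no role here.) Suppose that each $u_k$ is a convex combination of the active pieces. We claim that $f(x_k)\to+\infty$, for every starting point and all steps with $\sum c_k=\infty$.

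No nonzero function in $L$ is bounded below, so the convex hull of the curve $\{(x,x^3)\}$ is the whole plane. For every $t>0$ there is therefore a finitely supported probability measure $\nu$ with $\int x\,d\nu=t$ and $\int x^3d\nu=9t$, and then $\int p_1d\nu=\int p_2\,d\nu=-3t$. The point $x_{k+1}$ minimises $\bar u_k+(\phi-\lambda_0)/s_k$ for some $\bar u_k\in\co\{p_1,p_2\}$. Hence
\[
\bar u_k(x_{k+1})+\frac{(\phi-\lambda_0)(x_{k+1})}{s_k}\le-3t+\frac1{s_k}\int(\phi-\lambda_0)\,d\nu .
\]
Since $t$ is arbitrary, the left-hand side tends to $-\infty$. It would stay bounded along a bounded subsequence of iterates. So $|x_k|\to\infty$, and $f(x_k)=|x_k^3-9x_k|-3x_k\to+\infty$. This is an asymptotic effect: the experiments in~\cite{DU} end while the sum of the steps is still below $100$.
\end{example}

\section{Abstract Bundle Mirror Descent Algorithm}\label{sec:mirror}

We make two changes to the method of~\cite{DU}. The average in~\eqref{eq:average} becomes a maximum, and the condition on $\phi$ is imposed on $C$ instead of $X$. For $y,z\in C$, write
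\[
J_\phi(y,z)=\frac{\phi(y)+\phi(z)}2-\phi\Bigl(\frac{y+z}2\Bigr).
\]
This is the mean of the Bregman divergences of $y$ and $z$ from their midpoint.

\begin{definition}[Mirror function]
A \emph{mirror function} with \emph{modulus} $\omega:(0,1]\to(0,1]$ is a convex, $2$-Lipschitz function $\phi:C\to[0,1]$ such that $J_\phi(y,z)\ge\omega(r)$ whenever $\|y-z\|\ge r$.
\end{definition}

We extend $\phi$ to $E$ by $z\mapsto\inf_{y\in C}\{\phi(y)+2\|z-y\|\}$, which is convex and $2$-Lipschitz. In particular, $\phi$ is abstract convex on $X$.

\begin{algorithm}[H]
\caption{Abstract bundle mirror descent}\label{alg:bundle}
\begin{algorithmic}[1]
\State Choose a mirror function $\phi$, an accuracy $\eps\in(0,1]$ and $x_0\in X$. Set $w=\omega(\eps/8)$ and $\delta=\eps w/8$.
\For{$k=0,1,2,\dots$}
\State Query $x_k$, and let $a_k$ be the cut.
\State Set $G_k=\max_{j\le k}a_j+\frac\eps2\phi$.
\State Find $x_{k+1}\in X$ with $G_k(x_{k+1})\le\inf_XG_k+\delta$.
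\State If $\min_{j\le k}f(x_j)\le G_k(x_{k+1})+\frac\eps4$, stop and return the best queried point.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\kappa$. It needs no sum rule, and no minimum has to be attained.

\begin{example}\label{ex:hilbert}
If the norm of $E$ is Hilbertian, then $\phi=\|\cdot\|^2$ is a mirror function with $\omega(r)=r^2/4$. If $E$ is a subspace of $L^p$ with $2\le p<\infty$, Clarkson's inequality shows that $\phi=\frac2p\|\cdot\|^p$ is a mirror function with $\omega(r)=\frac2p(r/2)^p$. Neither case places any condition on the shape of $X$.
\end{example}

\begin{lemma}\label{lem:double}
If $y,z\in C$ and $\|y-z\|\ge2^sr$, where $r\in(0,1]$ and $s\ge0$ is an integer, then $J_\phi(y,z)\ge4^s\omega(r)$.
\end{lemma}

\begin{proof}
With $m=(y+z)/2$, we have
\[
J_\phi(y,z)=J_\phi(y,m)+2J_\phi\Bigl(\frac{y+m}2,\frac{m+z}2\Bigr)+J_\phi(m,z).
\]
Each pair on the right is at distance $\|y-z\|/2$, so the claim follows by induction on $s$.
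\end{proof}

\begin{theorem}\label{thm:bundle}
If Algorithm~\ref{alg:bundle} stops, it returns an $\eps$-minimiser. On every instance, the number of its queries is at most
\[
1+\frac6w\,\kappa\Bigl(\frac{\eps w}{16}\Bigr),\qquad w=\omega(\eps/8).
\]
\end{theorem}

\begin{proof}
On $X$ we have $G_k\le f+\eps/2$. When the algorithm stops, the best value is thus at most $\inf_Xf+\eps/2+\delta+\eps/4\le\inf_Xf+\eps$.

Put $r=\eps/8$, so that $\delta=rw\le r$, and let
\[
m_k=\inf_XG_k,\qquad \bar f_k=\min_{j\le k}f(x_j),\qquad\Delta_k=\bar f_k-m_k.
\]
The functions $G_k$ and the numbers $m_k$ are nondecreasing in $k$, and $\bar f_k$ is nonincreasing. Consider an iteration $k$ at which the algorithm does not stop. Then $\Delta_k>\eps/4=2r$. For $j\le k$, the cut $a_j$ is $1$-Lipschitz and $a_j\le G_k$ on $X$, so
\begin{equation}\label{eq:separated}
\|x_j-x_{k+1}\|\ge a_j(x_j)-a_j(x_{k+1})\ge\bar f_k-G_k(x_{k+1})\ge\Delta_k-\delta\ge\frac{\Delta_k}2.
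\end{equation}

For $s=0,1,\dots$, let $I_s$ be the set of such iterations with $2^{s+1}r<\Delta_k\le2^{s+2}r$. Fix $s$ with $I_s\ne\emptyset$. By~\eqref{eq:separated}, two points of $X$ are at distance at least $2^sr$. Since $J_\phi\le1$, Lemma~\ref{lem:double} gives $4^sw\le1$. For $k<l$ in $I_s$,
\[
0\le m_l-m_k\le\Delta_k-\Delta_l<2^{s+1}r.
\]
Put $\eta=4^s\delta$. We can therefore split $I_s$ into at most
\[
\Bigl\lceil\frac{2^{s+1}r}\eta\Bigr\rceil=\Bigl\lceil\frac{2^{1-s}}w\Bigr\rceil\le\frac{3\cdot2^{-s}}w
\]
groups, in each of which the values $m_k$ differ by at most $\eta$.

Take one group, with first index $k$. Every index $l$ of the group satisfies
\[
G_k(x_{l+1})\le G_l(x_{l+1})\le m_l+\delta\le m_k+2\eta .
\]
If $i<l$ are in the group, then $\|x_{i+1}-x_{l+1}\|\ge2^sr$ by~\eqref{eq:separated}. The maximum of the cuts is convex, so Lemma~\ref{lem:double} yields
\[
G_k\Bigl(\frac{x_{i+1}+x_{l+1}}2\Bigr)\le m_k+2\eta-\frac\eps2\,4^sw=m_k-2\eta .
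\]
As $G_k$ is $2$-Lipschitz, Lemma~\ref{lem:midpoint} shows that the group has at most $\kappa(\eta/2)\le\kappa(\delta/2)$ elements. There are at most $\sum_s3\cdot2^{-s}/w=6/w$ groups in total, and the final iteration adds one query.
\end{proof}

\begin{remark}
In the Hilbertian case of Example~\ref{ex:hilbert}, the bound reads
\begin{equation}\label{eq:hilbert}
N(\eps)\le1+\frac{1536}{\eps^2}\,\kappa\Bigl(\frac{\eps^3}{4096}\Bigr)\le1+\frac{1536\,\bar\kappa}{\eps^2}.
\end{equation}
\end{remark}

\subsection{Universality}

By Proposition~\ref{prop:lower}, no algorithm can do without a small midpoint number. We now show that the same is true of the mirror function. The construction follows the martingale approach to uniform convexity of Enflo~\cite{Enflo} and Pisier~\cite{Pisier}, and the hard functions are maxima with decreasing offsets, as in~\cite{Nemirovski}.

\begin{lemma}\label{lem:psi}
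There is an absolute constant $c_0>0$ with the following property. If $r\in(0,1]$ and $R=R(r/16)$ is finite, then there is a convex function $\psi:C\to[0,1]$ such that $J_\psi(y,z)\ge c_0(r/R)^4$ whenever $\|y-z\|\ge r$.
\end{lemma}

\begin{proof}
Set
\[
\theta=\frac r{48R},\qquad K=\Bigl\lceil\frac{16R}r\Bigr\rceil,\qquad m=\Bigl\lceil\frac{3K}{\theta^2}\Bigr\rceil,\qquad n=Km.
\]
Then $n$ is at most an absolute constant times $(R/r)^4$.

By a \emph{tree} we mean a finite rooted tree whose nodes are labelled by points of $C$, and whose leaves are labelled by points of $X$. Each internal node carries a probability distribution on its children, and its label is the mean of their labels. Every point of $C$ is the root of some tree. A node is \emph{wide} if it has exactly two children, they are equally likely, and their labels are at distance at least $r$. Follow a random path from the root. Let $\xi\in X$ be the label of its leaf, and $W$ the number of its wide nodes. We claim that, for every tree,
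\begin{equation}\label{eq:claim}
\Prob(W\ge n)\le\tfrac12 .
\end{equation}
Suppose that some tree violates~\eqref{eq:claim}. We will build an instance that is too hard.

\emph{Random abstract linear functions.} At each wide node, with children $z_+$ and $z_-$, choose $u\in U$ with $u(z_+)-u(z_-)\ge r$. For $1\le t\le n$, let $v_t=\pm u$ if the path leaves its $t$-th wide node towards $z_\pm$, and let $v_t=0$ if $W<t$. Let $\mathcal G_t$ be generated by the path up to and including the step out of its $t$-th wide node (the whole path if $W<t$), with $\mathcal G_0$ trivial. For each $x\in X$, the sequence $v_t(x)$ is a martingale difference sequence for $(\mathcal G_t)$, bounded by $1$. Define
\[
g_j=\frac1m\sum_{t=(j-1)m+1}^{jm}v_t\in U,\qquad j=1,\dots,K.
\]
If $x\in X$ is a $\mathcal G_{(j-1)m}$-measurable random point, the Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
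\Prob\bigl(|g_j(x)|\ge\theta\bigr)\le2e^{-m\theta^2/2}\le2e^{-3K/2}\le2\cdot4^{-K}.
\end{equation}

The leaf behaves differently. Given the path up to any node, the mean of $\xi$ is the label of that node. Hence $\E v_t(\xi)\ge\frac r2\Prob(W\ge t)\ge\frac r4$, and $\E g_j(\xi)\ge\frac r4$. Call $j$ \emph{good} if $g_j(\xi)\ge r/8$. Since $g_j(\xi)\le1$, each $j$ is good with probability at least $r/8$. The number of good indices is at most $K$ and has mean at least $Kr/8$. So, with probability at least $r/16$, it is at least $Kr/16\ge R$. Thus the event $\mathcal E$ that there are at least $R$ good indices has probability at least $r/16$.

\emph{Hard instances.} For each path and each set $I=\{j_1<\dots<j_R\}\subset\{1,\dots,K\}$, define
\[
b_i=-g_{j_i}-2i\theta,\qquad f_I=\max_{1\le i\le R}b_i\in\F,
\]
and let a query return the active $b_i$ of least index. Take an algorithm attaining $R(r/16)$ and fix its seed. We may assume that it is defined on all sequences of replies.

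For fixed $I$, consider the fictitious run $x_1,\dots,x_R$ in which the $i$-th query is answered by the same rule, but using only $b_1,\dots,b_i$. The point $x_i$ depends only on $b_1,\dots,b_{i-1}$, so~\eqref{eq:azuma} applies to $g_{j_l}(x_i)$ for every $l\ge i$. By the union bound, we have
\begin{equation}\label{eq:small}
|g_{j_l}(x_i)|<\theta\qquad\text{for all $I$ and all }1\le i\le l\le R,
\end{equation}
except with probability at most $2^K R^2\cdot2\cdot4^{-K}\le2R^2/K^2\le r/32$.

If~\eqref{eq:small} holds, then $b_l(x_i)<-(2i+1)\theta<b_i(x_i)$ for $l>i$. By induction on $i$, the fictitious run is then the true run on $f_I$, and
\[
f_I(x_i)>-(2R+1)\theta\ge-\frac r{16}\qquad(1\le i\le R).
\]
On the event $\mathcal E$, let $I$ consist of the first $R$ good indices. Then $\inf_Xf_I\le f_I(\xi)\le-r/8$, so under~\eqref{eq:small} no query is an $(r/16)$-minimiser. For every seed, the algorithm therefore fails with probability at least $1/2$, conditionally on $\mathcal E$. The instance depends only on the path, and there are finitely many paths. Averaging over the seed, we find one instance on which the algorithm fails with probability at least $1/2$. This contradiction proves~\eqref{eq:claim}.

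\emph{The function $\psi$.} Let $\gamma=1-\frac1{2n}$, and let $\psi(z)$ be the infimum of $\E\gamma^W$ over the trees with root $z$. Since $\gamma^n\ge\frac12$, inequality~\eqref{eq:claim} gives $\frac14\le\psi\le1$. Joining two trees under a new root shows that $\psi$ is convex. If their roots satisfy $\|y-z\|\ge r$ and receive equal weights, the new root is wide, so
\[
\psi\Bigl(\frac{y+z}2\Bigr)\le\gamma\,\frac{\psi(y)+\psi(z)}2.
\]
Hence $J_\psi(y,z)\ge(1-\gamma)/4=1/(8n)$.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Under Assumption~\ref{ass:ball}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $R(\eps)$ is finite for every $\eps\in(0,1]$.
\item $\kappa(\eps)$ is finite for every $\eps\in(0,1]$, and there is a mirror function.
\item For some mirror function and every $\eps\in(0,1]$, the number of queries of Algorithm~\ref{alg:bundle} is bounded independently of the instance.
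\end{enumerate}
They remain equivalent if $R(\eps)$ in (i), $\kappa(\eps)$ and $1/\omega(\eps)$ in (ii), and the bound in (iii) are required to be at most polynomial in $1/\eps$.

More precisely, under (i) there is a mirror function, depending only on $X$ and $U$, with which Algorithm~\ref{alg:bundle} makes at most
\begin{equation}\label{eq:universal}
1+\frac9w\,R\Bigl(\frac{\eps w}{16}\Bigr)\ \text{ queries, where }\ w=\frac{c\,\eps^6}{R(\eps/768)^4}
\end{equation}
and $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
In both versions, (ii) implies (iii) by Theorem~\ref{thm:bundle}, and (iii) implies (i) because $R\le N$. Assume (i). Proposition~\ref{prop:lower} bounds $\kappa$, so it remains to construct the mirror function.

For $r\in(0,1]$, let $\psi_r$ be given by Lemma~\ref{lem:psi}, and put
\[
\phi_r(z)=\inf_{y\in C}\bigl\{r\psi_r(y)+\|z-y\|\bigr\},\qquad z\in C.
\]
This function is convex and $1$-Lipschitz, with values in $[0,r]$. Comparing with $y=z$, we may restrict the infimum to $\|z-y\|\le r$. Let $\|z-z'\|\ge3r$, and let $y,y'\in C$ be within $r$ of $z,z'$ respectively. Then $\|y-y'\|\ge r$. Using $(y+y')/2$ in the infimum for $(z+z')/2$, and then optimising over $y$ and $y'$, we obtain
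\[
J_{\phi_r}(z,z')\ge c_0\,r^5R(r/16)^{-4}.
\]
Now let $\phi=\sum_{k\ge1}2^{-k}\phi_{2^{-k}}$, which is convex and $1$-Lipschitz, with values in $[0,1]$. Given $\rho\in(0,1]$, take $r=2^{-k}\in(\rho/6,\rho/3]$. For $\|z-z'\|\ge\rho$,
\[
J_\phi(z,z')\ge rJ_{\phi_r}(z,z')\ge c_0\,(\rho/6)^6R(\rho/96)^{-4}=:\omega(\rho).
\]
We may assume that $c_0\le1$, so $\phi$ is a mirror function with modulus $\omega$. If $R$ is polynomially bounded, so is $1/\omega$. This proves (ii). Finally, \eqref{eq:universal} follows from Theorem~\ref{thm:bundle} and Proposition~\ref{prop:lower}.
\end{proof}

\begin{remark}
The bound~\eqref{eq:universal} does not otherwise depend on $X$ or $U$. If $R(\eps)\le A\eps^{-q}$ for all $\eps\in(0,1]$, it is at most $c_qA^{4q+5}\eps^{-(4q^2+11q+6)}$, where $c_q$ depends only on $q$. Polynomial dependence on a dimension or size parameter is therefore preserved too. In particular, randomisation cannot turn a superpolynomial class into a polynomial one. We have not tried to optimise these exponents.
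\end{remark}

\subsection{Optimality of the product}

We next show that the midpoint number has to multiply the convex complexity, whatever the source of the nonconvexity. Let $X_0$ be any nonempty subset of the ball of radius $\frac12$ in a normed space $E_0$. Let $H$ be a Hilbert space, and consider
\begin{equation}\label{eq:product}
X=X_0\times\{y\in H:\|y\|\le\tfrac12\},\qquad\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}.
\end{equation}
The second factor is convex, so $X$ and $X_0$ have the same midpoint numbers.

\begin{lemma}\label{lem:wells}
Let $\eta\in(0,1]$, and let $n\le\kappa(\eta)$ be a positive integer. There are $1$-Lipschitz convex functions $g_1,\dots,g_n$ on $E_0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\max_ig_i\ge0$ on $X_0$;
\item for every $i$ and every $\delta>0$, some $x\in X_0$ satisfies $g_i(x)\le\delta$ and $g_j(x)\le-\eta^2/8$ for all $j\ne i$.
\end{enumerate}
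\end{lemma}

\begin{proof}
For $n=1$, take $g_1=0$. Otherwise choose $z_1,\dots,z_n\in X_0$ such that $Q=Q(z_1,\dots,z_n)$ is at distance more than $\eta$ from $X_0$. For $p$ in the unit simplex $\Sigma$, write $z_p=\sum_jp_jz_j$, and let $\Sigma_i=\{p\in\Sigma:p_i>\frac12\}$.

The polytope $\{p\in\Sigma:\max_jp_j\le\frac12\}$ has the vertices $(e_i+e_j)/2$, $i\ne j$, so $z_p\in Q$ on it. If $p\in\Sigma_i$, moving the weight $p_i-\frac12$ to another index brings $p$ into this polytope. Thus $\dist(z_p,Q)\le2(p_i-\frac12)$. Call $(x,p)\in X_0\times\Sigma$ \emph{close} if $\|x-z_p\|<\eta/2$. For a close pair, it follows that $p\in\Sigma_i$ for some $i$, and that $p_i-\frac12\ge\eta/4$. Define
\[
\beta_i=\sup\Bigl\{\frac{\eta/2-\|x-z_p\|}{p_i-1/2}:(x,p)\text{ close},\ p\in\Sigma_i\Bigr\}.
\]
Then $\beta_i\le2$, and the pair $(z_i,e_i)$ gives $\beta_i\ge\eta$. The functions
\[
g_i(x)=\min_{p\in\Sigma}\bigl\{\|x-z_p\|+\beta_i\max(p_i-\tfrac12,0)\bigr\}-\frac\eta2
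\]
are convex and $1$-Lipschitz.

For $x\in X_0$, the set of $p$ with $(x,p)$ close is convex, and it is covered by the disjoint, relatively open sets $\Sigma_i$. It therefore lies in a single $\Sigma_i$, and the definition of $\beta_i$ gives $g_i(x)\ge0$. This proves (a).

For (b), assume that $\delta\le\eta/2$, and take a close pair with $p\in\Sigma_i$ whose quotient is at least $\beta_i-\delta$. Using this $p$ in the minima, we get $g_i(x)\le\delta$, and $g_j(x)\le-(\beta_i-\delta)(p_i-\frac12)\le-\eta^2/8$ for $j\ne i$.
\end{proof}

We now run a bisection adversary of Nemirovsky--Yudin type~\cite{NY} in each of these $n$ wells. The idea of placing one hard convex problem in each region comes from the transfer theorem for mixed-integer problems in~\cite{BJKM}.

\begin{theorem}\label{thm:sharp}
Let $X$ be given by~\eqref{eq:product}, let $\eta\in(0,1]$, and let $d\le\dim H$ and $\ell$ be positive integers. Put $r_0=\min\{1/(2\sqrt d),\eta^2/48\}$. Then
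\[
N(\eps)\ge\kappa(\eta)\,d\,\ell\qquad\text{for all }\eps\le16^{-\ell}r_0.
\]
\end{theorem}

\begin{proof}
Take $n\le\kappa(\eta)$ and $g_1,\dots,g_n$ from Lemma~\ref{lem:wells}. Let $y_1,\dots,y_d$ be the coordinates of $y\in H$ along $d$ orthonormal vectors, and let $r_k=4^{-k}r_0$. We answer the queries of a deterministic algorithm, which we may assume never repeats a query.

For each pair $(i,j)$ with $i\le n$ and $j\le d$, we keep a level $k$ and a centre $c$, both initially $0$. The pair is \emph{live} while $k<\ell$. We associate with it the function
\[
h_{ij}(x,y)=\begin{cases}g_i(x)+4^{-k}\bigl(|y_j-c|+r_{k+1}\bigr)&\text{if the pair is live},\\ g_i(x)&\text{otherwise.}\end{cases}
\]
At a query $(\hat x,\hat y)$, choose a pair that maximises $h_{ij}(\hat x,\hat y)$. If it is not live, record the function $g_i$. This can only happen when no pair with first index $i$ is live. If it is live, choose $\sigma=\pm1$ with $\sigma(\hat y_j-c)\ge0$, record the function
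\begin{equation}\label{eq:record}
(x,y)\mapsto g_i(x)+4^{-k}\bigl(\sigma(y_j-c)+r_{k+1}\bigr),
\end{equation}
and replace $(k,c)$ with $(k+1,c-3\sigma r_{k+1})$. In both cases, reply with the value and a subgradient of one half of the maximum of all the functions recorded so far.

A recorded function lies below the current $h_{ij}$ and equals it at the query. An update does not increase $h_{ij}$, because $3r_{k+1}+r_{k+2}\le4r_{k+1}$. Hence functions recorded later do not change the maximum at earlier queries. All replies are therefore valid for $f$, one half of the final maximum, which is convex and $1$-Lipschitz. By (a), we have $f\ge0$ at every query.

After fewer than $nd\ell$ queries, some index $i$ still has a live pair, so all the functions recorded for $i$ have the form~\eqref{eq:record}. Let $y^*$ have as coordinates the final centres of the pairs $(i,1),\dots,(i,d)$. For each pair, the successive intervals $[c-r_k,c+r_k]$ are nested. This gives $\|y^*\|\le\sqrt d\,r_0\le\frac12$, and it gives $\sigma(y_j^*-c)\le-2r_{k+1}$ in every function~\eqref{eq:record} recorded for $i$.

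Let $x^*$ be given by (b), with $\delta=16^{-\ell}r_0$. At $(x^*,y^*)$, the functions recorded for $i$ are at most $\delta-4^{-(\ell-1)}r_\ell=-3\delta$. The others are at most $-\eta^2/8+3r_0\le-3r_0$. So $\inf_Xf\le-\frac32\delta<-\eps$, and no query is an $\eps$-minimiser.
\end{proof}

\begin{remark}
Suppose that $E_0$ is Hilbertian, $H=\ell^2$ and $\bar\kappa<\infty$. Choose $\eta\le1$ with $\kappa(\eta)=\bar\kappa$, and take $\ell=1$ and $d=\lfloor(32\eps)^{-2}\rfloor$. Together with~\eqref{eq:hilbert}, Theorem~\ref{thm:sharp} gives
\[
\bar\kappa\,\bigl\lfloor(32\eps)^{-2}\bigr\rfloor\le N(\eps)\le1+1536\,\bar\kappa\,\eps^{-2}\qquad\text{for }\eps\le\eta^2/768 .
\]
For every such $X_0$, Algorithm~\ref{alg:bundle} is thus optimal among deterministic algorithms, up to an absolute constant.
\end{remark}

\section{Examples}\label{sec:examples}

In this section we bound the midpoint number for several nonconvex classes.

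\begin{example}[Unions and mixed-integer sets]\label{ex:integer}
If $X$ is a union of $m$ convex subsets of $E$, then $\bar\kappa\le m$. Suppose instead that $X$ is an affine image of $Y\cap(\Z^n\times V)$, where $V$ is a vector space and $Y$ is convex. Among $2^n+1$ points, two have integer parts of the same parity, and their midpoint lies in $X$. Hence $\bar\kappa\le2^n$. This is the argument of the midpoint lemma~\cite{LVZ}. In Euclidean geometry, Algorithm~\ref{alg:bundle} makes $O(2^n/\eps^2)$ queries, for any number of continuous variables.
\end{example}

\begin{example}[Oscillating functions]\label{ex:waves}
Let $X$ be the Euclidean unit ball of $\R^p$, let $\tau(t)=\dist(t,2\Z)$, and fix $b_1,\dots,b_n\in\R^p$. Let $U$ consist of the functions
\[
x\mapsto\langle v,x\rangle+\sum_{i=1}^n\alpha_i\tau(\langle b_i,x\rangle),\qquad\|(v,\alpha)\|_2\le(n+1)^{-1/2}.
\]
As the frequencies $b_i$ grow, members of $\F$ can have arbitrarily many local minima. If $\lfloor t\rfloor\equiv\lfloor t'\rfloor\pmod4$, then $\tau(\frac{t+t'}2)=\frac12(\tau(t)+\tau(t'))$. The pigeonhole principle gives $\bar\kappa\le4^n$. So $O(4^n/\eps^2)$ queries suffice, whatever the frequencies and the dimension $p$.
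\end{example}

\begin{example}[Sparse vectors]
Let $X$ consist of the vectors in the unit ball of $\ell^2$ with at most $k$ nonzero entries. We claim that $\kappa(\eta)\le k!\,\eta^{-2k}$ for $\eta<1$, so that the complexity is polynomial in $1/\eps$.

Take more than $k!\,\eta^{-2k}$ points, and enlarge their supports to sets of size $k$. If two of these sets coincide, a midpoint lies in $X$. Otherwise we use the sunflower lemma~\cite{ER}: among more than $k!(q-1)^k$ distinct sets of size $k$, there are $q$ whose pairwise intersections all equal one set $S$. Take $q=\lceil\eta^{-2}\rceil$. The mean of the corresponding $q$ points lies in $Q$. Its restriction to $S$ belongs to $X$, and the remainder has norm at most $q^{-1/2}\le\eta$.

The convex hull in the definition of $\kappa$ is essential here. For $k=1$, all midpoints of distinct coordinate vectors are at distance $\frac12$ from $X$.
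\end{example}

\begin{example}[Matrices of rank one]
Let $X=\{ab^{\top}:\|a\|_2,\|b\|_2\le1\}$, with the Frobenius norm, and let $q\ge2$. By Ramsey's theorem, among sufficiently many points $a_ib_i^\top$ there are $q$ such that $|\langle a_i,a_j\rangle-t|\le1/q$ for all $i\ne j$ and some $t\in[-1,1]$. Let $\bar a$ and $\bar b$ be the means of their factors. Since $\sum_i(b_i-\bar b)=0$,
\[
\Bigl\|\frac1q\sum_ia_ib_i^\top-\bar a\bar b^\top\Bigr\|^2=\frac1{q^2}\sum_{i,j}\bigl(\langle a_i,a_j\rangle-t\bigr)\langle b_i-\bar b,b_j-\bar b\rangle\le\frac{12}q .
\]
So $\kappa(\eta)$, and with it the number of queries of Algorithm~\ref{alg:bundle}, is bounded independently of the size of the matrices.
\end{example}

\section{Maximum entropy method}\label{sec:entropy}

In this section, $E$ has finite dimension $d\ge1$; note that $\dim E\le\dim L$. Let $\pi$ be the uniform probability measure on $2B$. We denote the mean of a probability measure $\nu$ by $\bar\nu$, and the relative entropy by $\KL$.

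\begin{algorithm}[H]
\caption{Maximum entropy method for abstract convex functions}\label{alg:entropy}
\begin{algorithmic}[1]
\State Choose $\eps\in(0,1]$. Set $T=d\ln(4/\eps)$, $\Lambda=4T/\eps$, $\eta=1/64$ and $P_0=2B$.
\For{$k=0,1,2,\dots$}
\State If $\pi(P_k)=0$, stop and return the best queried point.
\State Set $G_k(z)=\max_{\lambda\in\Lambda U}\bigl\{\lambda(z)-\ln\int_{P_k}e^{\lambda}\,d\pi\bigr\}$.
\State Find $x_k\in X$ with $G_k(x_k)\le\inf_XG_k+\eta$.
\State If $G_k(x_k)>T+\eta$, stop and return the best queried point.
\State Query $x_k$, and let $u_k$ be the subgradient.
\State Set $P_{k+1}=\{z\in P_k:u_k(z)\le u_k(x_k)-\eps/2\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The function $G_k$ is convex, nonnegative and $\Lambda$-Lipschitz. It is a Lipschitz version of the entropic barrier~\cite{BE} of $P_k$, and its minimiser over $E$ is the centre of gravity of $P_k$. The next lemma explains the name of the method: it looks for a distribution on $P_k$ of large entropy whose mean is nearly in $X$.

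\begin{lemma}\label{lem:gibbs}
For $z\in E$,
\[
G_k(z)=\min_\nu\bigl\{\KL(\nu\|\pi)+\Lambda\|z-\bar\nu\|\bigr\},
\]
where $\nu$ ranges over the probability measures on $P_k$. The minimum is attained by a measure with a log-concave density.
\end{lemma}

\begin{proof}
Let $\nu_\lambda$ be the probability measure on $P_k$ with density proportional to $e^\lambda$. Since $\KL(\nu\|\nu_\lambda)\ge0$,
\[
\lambda(z)-\ln\int_{P_k}e^\lambda d\pi\le\KL(\nu\|\pi)+\lambda(z-\bar\nu),
\]
with equality for $\nu=\nu_\lambda$. This bounds $G_k(z)$ from above. The gradient of the left-hand side in $\lambda$ is $z-\bar\nu_\lambda$. A maximiser $\lambda\in\Lambda U$ therefore satisfies $\lambda(z-\bar\nu_\lambda)=\Lambda\|z-\bar\nu_\lambda\|$, and $\nu_\lambda$ attains the bound.
\end{proof}

We use two classical inequalities. Gr\"unbaum's inequality for log-concave densities~\cite[Lemma 5.12]{LV} states that a closed halfspace containing the mean has probability at least $1/e$. Pinsker's inequality states that $\KL(\nu\|\nu')\ge2(\nu(A)-\nu'(A))^2$ for every event $A$.

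\begin{theorem}\label{thm:entropy}
On every instance, Algorithm~\ref{alg:entropy} returns an $\eps$-minimiser after at most
\[
66\,T\,\kappa\Bigl(\frac{\eps}{256\,T}\Bigr)\ \text{ queries, where }\ T=d\ln(4/\eps).
\]
\end{theorem}

\begin{proof}
The bound is finite, because the points in the definition of $\kappa$ form a separated subset of the compact set $B$.

Suppose that none of $x_0,\dots,x_{k-1}$ is an $\eps$-minimiser. Then some $x^*\in X$ satisfies $f(x^*)<f(x_j)-\eps$, and hence $u_j(x^*)<u_j(x_j)-\eps$, for all $j<k$. So $P_k$ contains $x^*+\frac\eps2B$. The uniform measure on this ball has mean $x^*$ and relative entropy $T$. By Lemma~\ref{lem:gibbs}, $G_k(x^*)\le T$, and the algorithm does not stop at iteration $k$. The output is therefore an $\eps$-minimiser.

Now consider the iterations at which a query is made. Let $m_k=\inf_XG_k$, and let $\nu_k$ be the log-concave measure given by Lemma~\ref{lem:gibbs} for $z=x_k$. We have $\Lambda\|x_k-\bar\nu_k\|\le T+\eta<2T$, so $\|x_k-\bar\nu_k\|<\eps/2$. For $i<j$, the set $A=\{z:u_i(z)\ge u_i(\bar\nu_i)\}$ is thus disjoint from $P_j$. Hence $\nu_j(A)=0$, while $\nu_i(A)\ge1/e$. With $\nu=(\nu_i+\nu_j)/2$, Pinsker's inequality gives
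\begin{equation}\label{eq:js}
\begin{split}
\frac{\KL(\nu_i\|\pi)+\KL(\nu_j\|\pi)}2-\KL(\nu\|\pi)&=\frac{\KL(\nu_i\|\nu)+\KL(\nu_j\|\nu)}2\\
&\ge\frac1{2e^2}>4\eta .
\end{split}
\end{equation}

The values $m_k$ lie in $[0,T+\eta]$. Split the iterations into at most $64T+2\le66T$ groups, in each of which these values differ by at most $\eta$. Let $k$ be the first index of a group, and let $i<j$ belong to it. The measure $\nu$ is carried by $P_k$, so Lemma~\ref{lem:gibbs}, inequality~\eqref{eq:js} and the triangle inequality give
\[
G_k\Bigl(\frac{x_i+x_j}2\Bigr)\le\frac{G_i(x_i)+G_j(x_j)}2-4\eta\le m_k-2\eta .
\]
By Lemma~\ref{lem:midpoint}, the group has at most $\kappa(\eta/\Lambda)=\kappa(\eps/(256T))$ elements.
\end{proof}

\begin{remark}\label{rem:finite}
Proposition~\ref{prop:lower} and Theorem~\ref{thm:entropy} determine the exponent of the complexity for every finite-dimensional space $L$:
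\[
\limsup_{\eps\to0}\frac{\ln N(\eps)}{\ln(1/\eps)}=\limsup_{\eps\to0}\frac{\ln R(\eps)}{\ln(1/\eps)}=\limsup_{\eps\to0}\frac{\ln\kappa(\eps)}{\ln(1/\eps)}.
\]
Algorithm~\ref{alg:entropy} attains this exponent. If $\bar\kappa<\infty$, it converges linearly, with at most $66\,\bar\kappa\,d\ln(4/\eps)$ queries. By Theorem~\ref{thm:sharp}, this is optimal up to an absolute constant, for small $\eps$, on every such set of the form~\eqref{eq:product} with $\dim E_0\le\dim H$.
\end{remark}

\begin{example}
Take the space $L=\{ax^3+bx\}$ of Example~\ref{ex:diverge} on $X=[-5,5]$, which we identify with an arc of the curve $\{(x,x^3)\}$. The points with parameters $s\pm h$ have the midpoint $(s,s^3+3sh^2)$, so $\kappa(\eta)=O(\eta^{-1/2})$. Conversely, the midpoints of the points with parameters $1+i/n$, $1\le i\le n$, lie in the convex set
\[
\{(s,t):1\le s\le2,\ t\ge s^3+\tfrac34n^{-2}\},
\]
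whose distance from the arc is of order $n^{-2}$. So $\kappa(\eta)$ has order $\eta^{-1/2}$. Every algorithm needs $\Omega(\eps^{-1/2})$ queries on this class, and Algorithm~\ref{alg:entropy} makes $O(\eps^{-1/2}\ln^{3/2}(1/\eps))$.
\end{example}

\subsection{Implications for the mixed-integer convex case}

Consider a convex function on $\R^{n+p}$ that is $M$-Lipschitz for the maximum norm. We minimise it over the points of $\Z^n\times\R^p$ in a known convex subset of $[-\rho,\rho]^{n+p}$. By Example~\ref{ex:integer} and scaling, Algorithm~\ref{alg:entropy} reaches an accuracy $\eps\le M\rho$ within
\[
66\cdot2^n(n+p)\ln(4M\rho/\eps)
\]
queries. For $n\le p$ and small $\eps$, this order is optimal: apply Remark~\ref{rem:finite} to a scaled copy $X_0$ of $\{0,1\}^n$, for which $\bar\kappa=2^n$.

The bound obtained from centrepoints has an additional factor $p$~\cite{BJKM,BO}. It holds in a wider model, with unknown constraints and Lipschitz continuity in the continuous variables only. The route proposed in~\cite{BJKM} for removing this factor was Oertel's centrepoint conjecture, which Cheng and Kerger~\cite{CK} have recently disproved in its original form. Our argument uses no mixed-integer centrepoints.

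\section{Conclusion}

For a linear space of abstract linear functions, there are exactly two obstacles to global minimisation with few subgradients: a large midpoint number, and the lack of a good mirror function. When neither is present, mirror descent succeeds, provided that it keeps the maximum of its cuts. In finite dimension only the first obstacle remains, and it determines the exponent of the complexity.

Our bounds count queries and subproblems, not arithmetic operations. As in~\cite{DU}, each subproblem is a global minimisation over $X$ of an explicitly known function, but ours involves all the cuts and may be harder to solve. The mirror function of Theorem~\ref{thm:universal} is not claimed to be efficiently computable. It would be interesting to bound the number of cuts that must be kept, and to know whether a method as simple as Algorithm~\ref{alg:bundle} can depend on $\kappa$ at a scale proportional to $\eps$.

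\begin{thebibliography}{99}

\bibitem{ARG} M. Andramonov, A. Rubinov and B. Glover. Cutting angle methods in global optimization. \emph{Appl. Math. Lett.}, 12:95--100, 1999.

\bibitem{BJKM} A. Basu, H. Jiang, P. Kerger and M. Molinaro. Information complexity of mixed-integer convex optimization. \emph{Math. Program.}, 210:3--45, 2025.

\bibitem{BO} A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. \emph{SIAM J. Optim.}, 27:866--889, 2017.

\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44:264--276, 2019.

\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

\bibitem{CK} H. Cheng and P. Kerger. A counterexample to Oertel's conjecture on mixed-integer centerpoints. arXiv:2612.36253, 2026.

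\bibitem{DU} R. D\'iaz Mill\'an and J. Ugon. Global minimisation of nonconvex functions by generalising the mirror descent method. arXiv:2402.04281, 2024.

\bibitem{Enflo} P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.}, 13:281--288, 1972.

\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35:85--90, 1960.

\bibitem{HLM} S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{Conference on Learning Theory}, 2021. arXiv:2102.01646.

\bibitem{KBG} J. Kronqvist, D. E. Bernal and I. E. Grossmann. Using regularization and second order information in outer approximation for convex MINLP. \emph{Math. Program.}, 180:285--310, 2020.

\bibitem{KR} S. S. Kutateladze and A. M. Rubinov. Minkowski duality and its applications. \emph{Russian Math. Surveys}, 27:137--191, 1972.

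\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{LVZ} M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. \emph{Math. Oper. Res.}, 47:720--749, 2022. arXiv:1706.05135.

\bibitem{Nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10:451--463, 1994.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PR} D. Pallaschke and S. Rolewicz. \emph{Foundations of Mathematical Optimization: Convex Analysis without Linearity}. Kluwer, 1997.

\bibitem{Pisier} G. Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20:326--350, 1975.

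\bibitem{Rubinov} A. Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.

\bibitem{Singer} I. Singer. \emph{Abstract Convex Analysis}. Wiley, 1997.

\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{TVSL} C. H. Teo, S. V. N. Vishwanathan, A. Smola and Q. V. Le. Bundle methods for regularized risk minimization. \emph{J. Mach. Learn. Res.}, 11:311--365, 2010.

\end{thebibliography}

\end{document}
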